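# Polynomial Lower Bounds for Semidefinite Approximations of a Convex Marginal Function: Size and Intersection Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a convex function can be approximated by marginal functions of semidefinite programs that are small, or that satisfy a metric intersection formula with a moderate constant. We answer in the negative for the maximum of a quartic form on the unit sphere of $\mathbb R^n$, $n\ge14$. There is an absolute constant $\theta>0$ such that, for small $\varepsilon$, every semidefinite program approximating this function within $\varepsilon$ on the unit ball has order at least $\varepsilon^{-\theta}$. For programs of any order with normalized objective, a similar bound holds for the intersection constant multiplied by the norm of the solutions. Exact descriptions by Hilbert–Schmidt operators exist, but none with attained minima satisfies the intersection formula at every parameter. The bound on the order is a quantitative form, for $n\ge14$, of Scheiderer's theorem on nonnegative quartics.

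**Key Words.** Marginal function; intersection formula; semidefinite programming; spectrahedral shadow; sum of squares

**AMS Subject Classifications:** 49J53; 90C22; 90C23; 90C31.

## 1 Introduction

An intersection formula turns a metric estimate into Lagrange multipliers. Closed subsets $D_1,D_2$ of a normed space satisfy it at $\zeta_0\in D_1\cap D_2$, with constant $a>0$, if

$$d(\zeta,D_1\cap D_2)\le a\big(d(\zeta,D_1)+d(\zeta,D_2)\big)\quad\text{for all }\zeta\text{ near }\zeta_0. \tag{1}$$

*Marginal functions.* Let $f$ be a closed convex function and $F$ a multifunction with closed convex graph, acting on Banach spaces. Put

$$m(x)=\inf\{f(x,y):y\in F(x)\},$$

and let $M(x)$ be the set of minimizers. Suppose that $y_0\in M(x_0)$ and that $D_1=\operatorname{epi}f$ and $D_2=\operatorname{Gr}F\times\mathbb R$ satisfy (1) at $(x_0,y_0,m(x_0))$. An and Jourani [1, Theorem 4.1] proved that then

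$$\partial m(x_0)=\Lambda(x_0,y_0):=\bigcup_{(x^*,y^*)\in\partial f(x_0,y_0)}\{x^*+D^*F(x_0,y_0)(y^*)\}. \tag{2}$$

The hypothesis concerns the program, and many programs have the same marginal function. One would like to know whether (1) can always be achieved by choosing the program well within a tractable class.

*Semidefinite programs.* Let $\mathbb S^N$ be the space of real symmetric $N\times N$ matrices and $\mathbb S^\infty$ the space of symmetric Hilbert–Schmidt operators on $\ell^2$, both with the trace inner product. A *semidefinite program of order* $N\le\infty$, with parameter $x\in X$, is

$$m(x)=\inf\{\ell(x,y):(x,y)\in G,\ y\succeq0\},\qquad \ell(x,y)=\ell_0(x)+\langle c,y\rangle. \tag{3}$$

Here $X$ is finite dimensional, $G\subset X\times\mathbb S^N$ is a closed affine subspace, $\ell_0$ is affine and $c\in\mathbb S^N$. For finite $N$, facial reduction [4] makes the program strictly feasible, and then (1) holds with some constant. It does not control that constant as the accuracy of an approximation increases.

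From now on, $X$ is the space of quartic forms on $\mathbb R^n$, normed by $\|x\|=\max_{|v|=1}|x(v)|$. We study the convex, semialgebraic, $1$-Lipschitz function

$$\lambda(x)=\max_{|v|=1}x(v).$$

A theorem of Scheiderer [17] implies that, for $n\ge4$, no program of finite order has $m=\lambda$. This leaves room for very efficient approximations. For instance, the Euclidean norm is not polyhedral, yet linear programs of size $O(\log(1/\varepsilon))$ approximate it in any fixed dimension [2].

We show that nothing of this kind happens for $\lambda$. For $n\ge14$ and an absolute constant $\theta>0$, we prove the following.

- If $|m-\lambda|\le\varepsilon$ on the unit ball and $\varepsilon$ is small, then $N\ge\varepsilon^{-\theta}$.
- If, in addition, each parameter in that ball has a solution of norm at most $b$ at which (1) holds with constant $a$, then $(a+\|c\|)b\ge\varepsilon^{-\theta}$. Here $N$ is arbitrary and may be infinite.
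- If $m=\lambda$ on the unit ball and the minima are attained there, then both (1) and (2) fail at $\frac12\langle v,\cdot\rangle^4$ for a residual set of unit vectors $v$.

Thus the error of any semidefinite hierarchy for $\lambda$ decays at best like a power of its order. To our knowledge, no such bound was known for a fixed convex semialgebraic set. The exponent $\theta$ comes from a compactness argument and is not computed.

Section 2 collects notation and tools. Section 3 proves a lower bound for approximate semidefinite factorizations, and Section 4 derives the three statements from it. Earlier work is discussed in Section 5, and Section 6 concludes.

## 2 Preliminaries

Normal cones $N(\cdot\,;\cdot)$ and subdifferentials are those of convex analysis, and

$$D^*F(x_0,y_0)(y^*)=\{x^*:(x^*,-y^*)\in N((x_0,y_0);\operatorname{Gr}F)\}.$$

The space $X\times\mathbb S^N\times\mathbb R$ carries the sum norm, and $\mathbb S^N$ is regarded as a subspace of $\mathbb S^\infty$. Every form is normed by its maximum modulus on the unit sphere. The letter $C$ denotes absolute constants, which may change from line to line.

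**Proposition 2.1** (see [1, Propositions 2.1 and 3.1]). *Let closed convex subsets $D_1,D_2$ of a Banach space satisfy (1). Then every $\zeta^*\in N(\zeta_0;D_1\cap D_2)$ equals $\zeta_1^*+\zeta_2^*$, with $\zeta_i^*\in N(\zeta_0;D_i)$ and $\|\zeta_i^*\|\le a\|\zeta^*\|$.*

We often use the following consequence of the equivalence of norms.

**(P)** If a polynomial of degree at most four on $\mathbb R^4$ has modulus at most $b$ on $\{|w|\le\sigma\}$, then its homogeneous part of degree $j$ has norm at most $Cb\sigma^{-j}$.

Let $\Sigma$ be the closed cone of sums of squares of quadratic forms on $\mathbb R^4$. By Hilbert's theorem [14], it is smaller than the cone of nonnegative quartic forms on $\mathbb R^4$. The latter cone is generated by its extreme rays. We fix a form $Q\notin\Sigma$ on one of these rays, with $\|Q\|=1$; explicit examples are in [6]. Put $d_0=d(Q,\Sigma)>0$.

**Lemma 2.1.** *There is $\gamma\in(0,1]$ with the following property. If $0\le\eta\le1$ and a quartic form $T$ satisfies $-\eta\le T\le Q+\eta$ on the unit sphere of $\mathbb R^4$, then $\|T-\mu Q\|\le C\eta^\gamma$ for some $\mu\in[0,1]$.*

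*Proof.* The function $\varphi(T)=\max_{|w|=1}\max\{0,-T(w),T(w)-Q(w)\}$ is continuous and semialgebraic. Since $Q$ is extreme, the zero set of $\varphi$ is the segment $[0,Q]$. The Łojasiewicz inequality [3, Corollary 2.6.7] gives $d(T,[0,Q])\le C\varphi(T)^\gamma$ on the compact set $\{\varphi\le1\}$. □

Let $\Omega$ be the Frobenius unit ball of $\mathbb R^{4\times9}$, and put

$$\mathcal H=L^2(\mathbb R^4\times\Omega;\mathbb S^\infty),\qquad(\tau_pW)(s,\Gamma)=W(s+p,\Gamma).$$

Let $\mathcal H_+$ be the cone of functions with positive semidefinite values. Inner products of its elements are nonnegative. Consequently, $0\preceq W\preceq W'$ implies $\|W\|\le\|W'\|$.

For $B\in\mathcal H_+$, the pointwise square root $\xi=B^{1/2}$ is an $L^4$ function with values in the Schatten class of exponent four. Translations act continuously on this space, and Hölder's inequality gives $\|\tau_p\xi\,\tau_q\xi\|\le\|B\|$. Let $p,q$ be independent and uniformly distributed in the ball of radius $\sigma$ about $0\in\mathbb R^4$. The *splitting of $B$ at radius $\sigma$* is

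$$B^\flat=(\mathbb E\,\tau_p\xi)^2,\qquad B^\sharp=\tfrac12\mathbb E(\tau_p\xi-\tau_q\xi)^2.$$

Both terms belong to $\mathcal H_+$, and

$$B^\flat+B^\sharp=\mathbb E\,\tau_pB. \tag{4}$$

**Lemma 2.2.** *One has $\|B^\flat\|\le\|B\|$ and $\|B^\sharp\|\le3^{-1/2}\|B\|$.*

*Proof.* By (4), both norms are at most $\|\mathbb E\,\tau_pB\|\le\|B\|$.

For the second bound we use an argument of Powers and Størmer [16]. Let $\xi_1,\xi_2\succeq0$ be compact, and let $(u_i)$ be an orthonormal eigenbasis of $\xi_1-\xi_2$, with eigenvalues $r_i$. Then

$$|\langle(\xi_1^2-\xi_2^2)u_i,u_i\rangle|=|r_i|\,\langle(\xi_1+\xi_2)u_i,u_i\rangle\ge r_i^2 .$$

Hence $\|(\xi_1-\xi_2)^2\|\le\|\xi_1^2-\xi_2^2\|$ in the Hilbert–Schmidt norm. It follows that

$$\|B^\sharp\|^2\le\tfrac14\mathbb E\|\tau_pB-\tau_qB\|^2=\tfrac12\big(\|B\|^2-\|\mathbb E\,\tau_pB\|^2\big)\le\tfrac12\big(\|B\|^2-\|B^\sharp\|^2\big),$$

which is the assertion. □

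## 3 Semidefinite factorizations

We first extract a sum of squares from a positive kernel that is regular only in the direction of its diagonal. The value at $h$ of a form $k(u)$ is written $k(u)[h]$.

**Lemma 3.1.** *For $0\le j\le4$, let $k_j$ be an even Borel map from $\mathbb R^4$ to the forms of degree $j$ on $\mathbb R^4$, with $\|k_j(u)\|=O((1+|u|)^{4-j})$ on $\mathbb R^4$. Suppose that*

$$K(p,q)=\sum_{j=0}^4k_j(p-q)\Big[\frac{p+q}2\Big]$$

*satisfies $\iint K(p,q)\psi(p)\psi(q)\,dp\,dq\ge0$ for all real $\psi\in C_c^\infty$. Then, as $R\to\infty$, the maps $k_4(R\,\cdot)$ converge weak\* in $L^\infty$ to a constant $T\in\Sigma$.*

*Proof.* By symmetry and polynomial growth, positivity extends to complex Schwartz functions $\psi$. Translating $\psi$, we get

$$\sum_{j=0}^4\iint k_j(p-q)\Big[rh+\frac{p+q}2\Big]\psi(p)\overline{\psi(q)}\,dp\,dq\ge0\qquad(r>0,\ h\in\mathbb R^4). \tag{5}$$

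*Step 1: the limit exists.* Divide (5) by $r^4$ and let $r\to\infty$. This shows that $k_4(\cdot)[h]$ is a bounded function of positive type. By Bochner's theorem it agrees almost everywhere with the Fourier transform of a finite positive measure $\nu_h$. For $\psi\in L^1$, the Riemann–Lebesgue lemma and dominated convergence give

$$\int k_4(Ru)[h]\,\psi(u)\,du=\int\widehat\psi(R\omega)\,d\nu_h(\omega)\longrightarrow\nu_h(\{0\})\int\psi .$$

Point evaluations span the dual of the space of quartic forms. So $k_4(R\,\cdot)$ converges weak\* to a constant form $T$.

*Step 2: reduction to homogeneous coefficients.* Put

$$k_j^R(u)=\frac1{\log R}\int_1^Rr^{j-4}k_j(ru)\,\frac{dr}r .$$

These maps obey the growth bounds uniformly in $R$. Their kernel is an average of the kernels $r^{-4}K(rp,rq)$, so it is positive. For fixed $b>0$, we have $k_j^R(bu)-b^{4-j}k_j^R(u)=O(1/\log R)$ locally uniformly.

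Take weak\* limits on all balls along a sequence $R\to\infty$. Replacing the $k_j$ by these limits, we may assume that $k_4\equiv T$ and that each $k_j$ is homogeneous of degree $4-j$.

*Step 3: the coefficients are polynomials.* We use downward induction. Let $j\le3$, and suppose that $k_i$ is a polynomial for $i>j$. Fix $h$ and put $g=k_j(\cdot)[h]$.

If $\widehat\psi\in C_c^\infty(\mathbb R^4\setminus\{0\})$, then all moments of $\psi$ vanish. The terms of index greater than $j$ therefore disappear from (5). Dividing by $r^j$ and letting $r\to\infty$ yields $\langle\widehat g,|\widehat\psi|^2\rangle\ge0$.

Every nonnegative $\chi\in C_c^\infty(\mathbb R^4\setminus\{0\})$ is the limit, as $\eta\downarrow0$, of the squares $(\chi_1\sqrt{\chi+\eta})^2$. Here $\chi_1\in C_c^\infty(\mathbb R^4\setminus\{0\})$ equals one on the support of $\chi$. Thus $\widehat g$ is a positive measure outside the origin.

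If $j$ is odd, replacing $h$ by $-h$ shows that this measure is zero.

If $j$ is even, then $\nu=|\omega|^{4-j}\widehat g$ is a distribution on all of $\mathbb R^4$, homogeneous of degree $-4$. Take a radially nonincreasing $\chi\in C_c^\infty$ equal to one near the origin. Homogeneity gives

$$\langle\nu,\chi(\cdot/r)-\chi(r\,\cdot)\rangle=0\qquad(r>1).$$

These test functions are nonnegative, vanish near the origin, and increase to one on $\mathbb R^4\setminus\{0\}$. So the measure is again zero.

In both cases $\widehat g$ is supported at the origin, and $g$ is a polynomial. As $h$ is arbitrary, $k_j$ is a polynomial.

Now $K(p,q)=\pi(p)^{\mathsf T}S\pi(q)$, where $\pi$ is a vector of distinct monomials and $S$ is symmetric. The moment vector $\int\pi\psi$ can be prescribed arbitrarily, so $S\succeq0$. Since $k_j(0)=0$ for $j<4$, the form $T(h)=K(h,h)$ is a sum of squares. □

Call $H\in\mathcal H_+$ *admissible* if its weak derivatives in $s$ up to order four belong to $\mathcal H$ and

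$$\|\partial^\alpha H\|\le1,\qquad\|\tau_p\partial^\alpha H-\partial^\alpha H\|\le|p|^{1/2}\qquad(|\alpha|=4,\ p\in\mathbb R^4).$$

Given such an $H$ and $W\in\mathcal H$, define the $C^4$ function

$$\Phi_W(w)=\langle\tau_wH,W\rangle .$$

It is nonnegative when $W\in\mathcal H_+$, and $\Phi_{\tau_pW}=\Phi_W(\cdot-p)$. Let $P_W$ be its Taylor polynomial of degree four at zero, and let $T_W$ be the quartic part of $P_W$. These depend linearly on $W$, and

$$\begin{gathered}\|T_W\|\le C\|W\|,\qquad\|T_{\tau_pW}-T_W\|\le C|p|^{1/2}\|W\|,\\ |\Phi_W(w)-P_W(w)|\le C\|W\|\,|w|^{9/2}.\end{gathered} \tag{6}$$

**Lemma 3.2.** *There are absolute constants $R_0\in\mathbb N$, $\delta_0\in(0,1]$ and $\kappa\ge1$ with the following property. Let $H$ be admissible, $B\in\mathcal H_+$ and $\rho,\mu>0$. Assume that*

$$\Phi_B\le2\mu\rho^4\ \text{ on }\{|w|\le\rho\},\qquad\delta:=\rho^{1/2}\|B\|/\mu\le\delta_0 .$$

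*Then, for some $R\in\{1,\dots,R_0\}$, the splitting of $B$ at radius $R\rho$ satisfies:*

(i) $d(T_{B^\flat},\Sigma)\le d_0\mu/8$;

(ii) *for $W\in\{B^\flat,B^\sharp\}$, $\sigma\ge\rho$ and $|w|\le\sigma$,*

$$|\Phi_W(w)-T_W(w)|\le\kappa\sigma^4\big(\mu\rho/\sigma+\|B\|\sigma^{1/2}\big).$$

*Proof.* Assume $\delta\le1$, and put $\xi=B^{1/2}$. The kernel

$$K(p,q)=\frac1{\mu\rho^4}\int_{\mathbb R^4\times\Omega}\operatorname{tr}\big((\tau_{-\rho p}\xi)\,H\,(\tau_{-\rho q}\xi)\big)$$

is a positive multiple of the Gram kernel of the functions $H^{1/2}\tau_{-\rho p}\xi$. Hence it is continuous, symmetric and positive semidefinite.

Let $W_u$ be the symmetric part of $(\tau_{\rho u/2}\xi)(\tau_{-\rho u/2}\xi)$. Then $W_{-u}=W_u$, $W_0=B$, $\|W_u\|\le\|B\|$, and

$$K(h+u/2,h-u/2)=\Phi_{W_u}(\rho h)/(\mu\rho^4).$$

Let $k_j(u)$ be the Taylor term of degree $j$ of this function of $h$. Then $k_j$ is even and continuous, and $k_4(u)=T_{W_u}/\mu$. By (6),

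$$\Big|K(h+u/2,h-u/2)-\sum_{j=0}^4k_j(u)[h]\Big|\le C\delta|h|^{9/2}. \tag{7}$$

We have $0\le K(h,h)\le2$ for $|h|\le1$. So (P) and (7), with $u=0$, give

$$K(h,h)\le C(1+|h|)^4+C\delta|h|^{9/2}\qquad(h\in\mathbb R^4). \tag{8}$$

Use (7), (8) and $K(p,q)^2\le K(p,p)K(q,q)$, and apply (P) on the ball $|h|\le1+|u|$. This yields

$$\|k_j(u)\|\le C(1+|u|)^{4-j}\quad\text{whenever }\delta^2(1+|u|)\le1. \tag{9}$$

Let $p,q$ be independent and uniform in the unit ball. The splitting at radius $R\rho$ has $B^\flat=\mathbb E\,\tau_{R\rho(p+q)/2}W_{R(p-q)}$. Therefore (6) gives

$$\|T_{B^\flat}/\mu-\mathbb E\,k_4(R(p-q))\|\le CR^{1/2}\delta. \tag{10}$$

Suppose that no pair $R_0,\delta_0$ guarantees (i). For each $i\in\mathbb N$ there are then data with $\delta\le1/i$ for which (i) fails for all $R\in\{1,\dots,i\}$. By (9), a subsequence of their coefficients converges weak\* on every ball. By (7), the limits $k_j$ satisfy the hypotheses of Lemma 3.1.

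The vector $p-q$ has an integrable density with compact support. Lemma 3.1 thus provides an integer $R$ with

$$d\big(\mathbb E\,k_4(R(p-q)),\Sigma\big)<d_0/16 .$$

By weak\* convergence and (10), assertion (i) holds with this $R$ for all large $i$ in the subsequence. This contradiction establishes (i) and fixes $R_0$ and $\delta_0$.

For (ii), relations (4) and (8) give $0\le\Phi_W\le CR_0^{9/2}\mu\rho^4$ on $\{|w|\le\rho\}$. Also $\|W\|\le\|B\|$. By (6) and (P), the part of $P_W$ of degree $j\le3$ has norm at most $CR_0^{9/2}\mu\rho^{4-j}$. On $\{|w|\le\sigma\}$ these parts contribute at most $CR_0^{9/2}\mu\rho\sigma^3$. Adding the remainder in (6) proves (ii). □

We now iterate the map $B\mapsto B^\sharp$. Each step multiplies the norm by at most $3^{-1/2}$. Yet most of the quartic term survives, because the discarded part is close both to $\Sigma$ and to a multiple of $Q$.

**Proposition 3.1.** *There is an absolute constant $\beta>0$ such that the following holds for all sufficiently small $\rho>0$. If $H$ is admissible, $B\in\mathcal H_+$ and $|\Phi_B-Q|\le\rho^5$ on $\{|w|\le\rho\}$, then $\|B\|\ge\rho^{-\beta}$.*

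*Proof.* We may assume that $\|B\|\le\rho^{-1/12}$. Put $L=\max\{R_0,4\kappa\}$ and $\rho_j=L^j\rho$. Let $J$ be the largest integer with $L^J\le\rho^{-\gamma/14}$. For $j\le J$,

$$\rho_j\le\rho^{3/4},\qquad\rho_j^{1/2}\|B\|\le\rho^{1/6},\qquad(3/4)^j\ge\rho^{\gamma/14}. \tag{11}$$

For $0\le j\le J$ we construct $B_j\in\mathcal H_+$ and $\mu_j\in[(3/4)^j,1]$ such that, for a sufficiently large absolute constant $C_0$:

(a) $\|B_j\|\le3^{-j/2}\|B\|$;

(b) $\Phi_{B_j}\le2\mu_j\rho_j^4$ on $\{|w|\le\rho_j\}$;

(c) $T_{B_j}\le Q+(j+1)C_0\rho^{1/6}$ on the unit sphere;

(d) $\|T_{B_j}-\mu_jQ\|\le C_0\rho^{\gamma/7}$.

By (11), both $\rho^{1/6}$ and $\rho^{\gamma/7}$ are $o(\mu_j)$ as $\rho\to0$, uniformly in $j$ and in the data.

Take $B_0=B$ and $\mu_0=1$. By (6) and (P), $\|T_B-Q\|\le C(\rho+\rho^{1/2}\|B\|)$. So (a)–(d) hold for $j=0$.

Let $j<J$. For small $\rho$, Lemma 3.2 applies to $B_j,\rho_j,\mu_j$. Take the splitting it provides and put $B_{j+1}=B_j^\sharp$. Lemma 2.2 gives (a).

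Apply Lemma 3.2(ii) with $|w|=\sigma=\rho^{1/2}$. Since $\Phi_W\ge0$, we obtain on the unit sphere

$$T_{B_j^\flat}\ge-2\kappa\rho^{1/6},\qquad T_{B_{j+1}}\ge-2\kappa\rho^{1/6}. \tag{12}$$

Relations (4), (6) and (11) give

$$\|T_{B_j^\flat}+T_{B_{j+1}}-T_{B_j}\|\le C\rho^{1/6}. \tag{13}$$

Together, (12) and (13) prove (c) for $j+1$.

Since $J=O(\log(1/\rho))$, it follows that $-\rho^{1/7}\le T_{B_{j+1}}\le Q+\rho^{1/7}$ on the sphere for small $\rho$. Lemma 2.1 provides $\mu_{j+1}\in[0,1]$ satisfying (d). By (13),

$$\|T_{B_j^\flat}-(\mu_j-\mu_{j+1})Q\|=o(\mu_j).$$

If $\mu_{j+1}<\mu_j$, Lemma 3.2(i) now gives $(\mu_j-\mu_{j+1})d_0\le d_0\mu_j/8+o(\mu_j)$. In every case, $\mu_{j+1}\ge\frac34\mu_j$ for small $\rho$.

Finally, Lemma 3.2(ii) with $\sigma=\rho_{j+1}$ shows that, for $|w|\le\rho_{j+1}$,

$$\Phi_{B_{j+1}}(w)\le\rho_{j+1}^4\big(\mu_{j+1}+\mu_j/4+o(\mu_j)\big)\le2\mu_{j+1}\rho_{j+1}^4 .$$

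This is (b), and the construction is complete.

At the last step, (d), (6) and (a) give

$$\tfrac12(3/4)^J\le\|T_{B_J}\|\le C\,3^{-J/2}\|B\| .$$

Hence $\|B\|\ge C^{-1}(27/16)^{J/2}$. Since $J\ge\gamma\log(1/\rho)/(14\log L)-1$, the assertion follows. □

Admissible functions can be obtained from irregular ones by averaging over affine planes. This is the classical smoothing property of Radon transforms (see [18]), and we prove the case that we need. Put

$$U=\{(t,z)\in\mathbb R^4\times\mathbb R^9:|t|\le3,\ |z|\le1\},\qquad V=\{s\in\mathbb R^4:|s|\le1\}\times\Omega .$$

**Proposition 3.2.** *For all sufficiently small $\eta>0$, any maps $A:U\to\mathbb S^\infty$ and $B:V\to\mathbb S^\infty$ with positive semidefinite values and*

$$|\langle A(t,z),B(s,\Gamma)\rangle-Q(t-s-\Gamma z)|\le\eta\quad\text{on }U\times V \tag{14}$$

*satisfy $\sup\|A\|\cdot\sup\|B\|\ge\eta^{-\beta/6}$.*

*Proof.* For small $\eta$ neither map is zero, and we may assume that both are bounded. Partition $U$ and $V$ into finitely many Borel sets of diameter at most $\eta$. On each set, replace the map by one of its values there. The new maps are simple functions and satisfy (14) with $C\eta$ in place of $\eta$. Extend them by zero and define

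$$H(s,\Gamma)=\int_{\mathbb R^9}A(s+\Gamma z,z)\,dz .$$

Then $H\in\mathcal H_+$ and $\|H\|\le C\sup\|A\|$. Its Fourier transform in $s$ is $\widehat H(\omega,\Gamma)=\widehat A(\omega,-\Gamma^{\mathsf T}\omega)$.

When $\omega$ is a positive multiple of the first basis vector, $\Gamma^{\mathsf T}\omega$ is $|\omega|$ times the first row of $\Gamma$. By rotation invariance of $\Omega$, it follows for every $\omega\ne0$ that

$$\int_\Omega\|\widehat H(\omega,\Gamma)\|^2\,d\Gamma\le C|\omega|^{-9}\int_{\mathbb R^9}\|\widehat A(\omega,\zeta)\|^2\,d\zeta .$$

Plancherel's theorem gives $\iint(1+|\omega|^9)\|\widehat H\|^2\le C\sup\|A\|^2$. Moreover,

$$|\omega|^8\le1+|\omega|^9,\qquad|\omega|^8|e^{i\omega\cdot p}-1|^2\le2|p|\,|\omega|^9 .$$

So $H$ is admissible when $\sup\|A\|$ equals a suitable absolute constant. We arrange this by multiplying $A$ and $B$ by reciprocal scalars.

Let $b_0$ be the product of the volumes of $V$ and of the unit ball of $\mathbb R^9$. For $|w|\le1$,

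$$\Phi_{B/b_0}(w)=\frac1{b_0}\int_V\int_{|z|\le1}\langle A(s+w+\Gamma z,z),B(s,\Gamma)\rangle\,dz\,ds\,d\Gamma .$$

Here $(s+w+\Gamma z,z)\in U$, so this differs from $Q(w)$ by at most $C\eta$. Proposition 3.1, with $\rho=(C\eta)^{1/5}$, gives $\sup\|A\|\cdot\sup\|B\|\ge C^{-1}\eta^{-\beta/5}$. This is at least $\eta^{-\beta/6}$ for small $\eta$. □

## 4 Main results

We return to program (3). In the notation of the introduction, $\operatorname{Gr}F=G$, while $f(x,y)$ equals $\ell(x,y)$ if $y\succeq0$ and $+\infty$ otherwise. As before, $D_1=\operatorname{epi}f$ and $D_2=G\times\mathbb R$.

Programs with several linear matrix inequalities, linear equations and free variables are included, with $N$ the sum of the orders of the inequalities. Indeed, take for $y$ the block diagonal matrix of these inequalities. If the value is finite for some $x$, then the objective is determined by $(x,y)$.

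Let $m(x_0)$ be finite and $u^*\in X^*$. We call $Z\in\mathbb S^N$ a *multiplier for $(x_0,u^*)$* if $Z\succeq0$ and

$$\ell(x,y)-m(x_0)-\langle u^*,x-x_0\rangle=\langle Z,y\rangle\qquad\forall(x,y)\in G. \tag{15}$$

The existence of a multiplier implies $u^*\in\partial m(x_0)$. Two lemmas prepare the theorems.

**Lemma 4.1.** *Let $m(x_0)$ be finite.*

(i) *If $y_0\in M(x_0)$ and $u^*\in\Lambda(x_0,y_0)$, then $(x_0,u^*)$ has a multiplier.*

(ii) *If $y_0\in M(x_0)$, $u^*\in\partial m(x_0)$ and (1) holds at $(x_0,y_0,m(x_0))$, then there is a multiplier with $\|Z\|\le\|c\|+a\max\{1,\|u^*\|\}$.*

(iii) *If $N<\infty$ and $G$ contains a pair $(x,y)$ with $y\succ0$, then $(x_0,u^*)$ has a multiplier for every $u^*\in\partial m(x_0)$.*

*Proof.* (i) The elements of $\partial f(x_0,y_0)$ are the pairs $(\ell_0',c-Z)$ with $Z\succeq0$ and $\langle Z,y_0\rangle=0$. The inclusion $u^*\in\ell_0'+D^*F(x_0,y_0)(c-Z)$ says that $(u^*-\ell_0',Z-c)$ annihilates $G-(x_0,y_0)$. This is (15).

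(ii) The functional $(u^*,0,-1)$ is normal to $D_1\cap D_2$ at the given point. Decompose it by Proposition 2.1. The normal to $D_2$ has last component zero. So the normal to $D_1$ is $(\ell_0',c-Z,-1)$, with $Z$ as in (i) and $\|c-Z\|\le a\max\{1,\|u^*\|\}$. Relation (15) follows as before.

(iii) The left side of (15) has infimum zero over $\{(x,y)\in G:y\succeq0\}$. Lagrange duality under Slater's condition provides $Z\succeq0$ such that the left side minus $\langle Z,y\rangle$ has infimum zero over $G$. An affine function bounded below on $G$ is constant there, so this difference vanishes on $G$. □

For a unit vector $v\in\mathbb R^n$, put $x_v=\frac12\langle v,\cdot\rangle^4$, and let $e_v\in X^*$ be evaluation at $v$.

**Lemma 4.2.** *Let $0\le\varepsilon\le1/4$ and $|m-\lambda|\le\varepsilon$ on the unit ball of $X$. Then $\partial m(x_v)\ne\emptyset$, and $\|u^*-e_v\|\le C\sqrt\varepsilon$ for all $u^*\in\partial m(x_v)$.*

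*Proof.* The convex function $m$ is finite near $x_v$, so it is subdifferentiable there. It suffices to treat $\varepsilon>0$.

On a great circle, a form $x\in X$ is a trigonometric polynomial of degree at most four. Let the unit vector $v'$ make an angle $\phi\le\pi/2$ with $v$. Bernstein's inequality gives

$$(x_v+x)(v')\le\tfrac12-\frac{2\phi^2}{\pi^2}+x(v)+4\|x\|\phi\le\tfrac12+x(v)+2\pi^2\|x\|^2 .$$

Since the forms are even, the last expression bounds $\lambda(x_v+x)$. Thus, for $\|x\|\le1/2$,

$$\langle u^*,x\rangle\le m(x_v+x)-m(x_v)\le x(v)+2\pi^2\|x\|^2+2\varepsilon .$$

Taking the supremum of $\langle u^*-e_v,x\rangle$ over $\|x\|=\sqrt\varepsilon$ proves the estimate. □

Let $n\ge14$, and write $v=(v_0,v',v'',v''')\in\mathbb R\times\mathbb R^4\times\mathbb R^9\times\mathbb R^{n-14}$. For $(s,\Gamma)\in V$ and $(t,z)\in U$, define

$$x_{s,\Gamma}(v)=-\tfrac19Q(v'-v_0s-\Gamma v''),\qquad v(t,z)=\frac{(1,t,z,0)}{\sqrt{1+|t|^2+|z|^2}} .$$

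Since $|v'-v_0s-\Gamma v''|\le\sqrt3\,|v|$, we have $\|x_{s,\Gamma}\|\le1$. The form $x_{s,\Gamma}$ is nonpositive and has a nontrivial zero, so $\lambda(x_{s,\Gamma})=0$. Moreover,

$$-9(1+|t|^2+|z|^2)^2\,x_{s,\Gamma}(v(t,z))=Q(t-s-\Gamma z). \tag{16}$$

Our first theorem concerns approximate descriptions of $\lambda$.

**Theorem 4.1.** *There are absolute constants $\theta,\varepsilon_0>0$ with the following property. Let $n\ge14$ and $0<\varepsilon\le\varepsilon_0$. Let (3) be a program of order $N\le\infty$ such that $|m(x)-\lambda(x)|\le\varepsilon$ whenever $\|x\|\le1$.*

(a) *One has $N\ge\varepsilon^{-\theta}$.*

(b) *Suppose that every $x$ with $\|x\|\le1$ has a solution $y\in M(x)$, with $\|y\|\le b$, such that $D_1,D_2$ satisfy (1) at $(x,y,m(x))$ with constant $a$. Then*

$$(a+\|c\|)\,b\ge\varepsilon^{-\theta}.$$

*Proof.* In case (a) we may assume that $N<\infty$. Among all $(x,y)\in G$ with $y\succeq0$, choose one for which $y$ has maximal rank. By convexity, the range of this matrix contains the ranges of all the others. Restricting to that range preserves $m$, does not increase $N$, and makes Lemma 4.1(iii) applicable.

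For each unit vector $v$, choose $u_v^*\in\partial m(x_v)$ and a multiplier $Z_v$ for $(x_v,u_v^*)$. In case (b), Lemmas 4.1(ii) and 4.2 allow us to take $\|Z_v\|\le C(a+\|c\|)$.

For each $(s,\Gamma)\in V$, choose an $\varepsilon$-optimal feasible point $B(s,\Gamma)$ for the parameter $x_{s,\Gamma}$. In case (b), take it optimal and of norm at most $b$. By (15) and Lemma 4.2,

$$\begin{aligned}\langle Z_v,B(s,\Gamma)\rangle&=\ell(x_{s,\Gamma},B(s,\Gamma))-m(x_v)-\langle u_v^*,x_{s,\Gamma}-x_v\rangle\\&=-x_{s,\Gamma}(v)+O(\sqrt\varepsilon),\end{aligned}$$

with an absolute implied constant. Put $A(t,z)=9(1+|t|^2+|z|^2)^2Z_{v(t,z)}$. By (16), the maps $A,B$ satisfy (14) with $\eta=C\sqrt\varepsilon$.

In case (b), Proposition 3.2 now gives $(a+\|c\|)b\ge C^{-1}\varepsilon^{-\beta/12}$.

In case (a), we rescale the factorization, in the spirit of [5]. First replace $A,B$ by maps with finitely many values, as in the proof of Proposition 3.2. The error remains $O(\sqrt\varepsilon)$. Compress all matrices to the sum of the ranges of the values of $B$, and let $\bar y\succ0$ maximize the determinant on the convex hull of these values.

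The optimality condition for $\log\det$ gives $\operatorname{tr}(\bar y^{-1}B)\le N$. As $\bar y$ is a convex combination of values of $B$, (14) gives $\operatorname{tr}(\bar yA)\le C$. Replace $A$ by $\bar y^{1/2}A\bar y^{1/2}$ and $B$ by $\bar y^{-1/2}B\bar y^{-1/2}$, which preserves their inner products. The norm of a positive semidefinite matrix is at most its trace, so now $\sup\|A\|\cdot\sup\|B\|\le CN$. Proposition 3.2 gives $N\ge C^{-1}\varepsilon^{-\beta/12}$.

Both assertions follow with $\theta=\beta/13$ and $\varepsilon_0$ small. □

Assertion (a) applies to sums of squares of arbitrary functions, with no assumption of continuity or algebraicity.

**Corollary 4.1.** *Let $n\ge14$ and $0<\varepsilon\le\varepsilon_0/2$, and let $\mathcal W$ be a vector space of real functions on the unit sphere of $\mathbb R^n$. Suppose that, for every nonnegative $x\in X$ with $\|x\|\le1$, the function $x+\varepsilon$ is a sum of squares of elements of $\mathcal W$. Then $\dim\mathcal W\ge(2\varepsilon)^{-\theta}$.*

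*Proof.* We may assume that $\mathcal W$ has a finite basis $\pi=(\pi_1,\dots,\pi_N)$. Let $G$ consist of the pairs $(x,y)$ for which $x(v)+\pi(v)^{\mathsf T}y\,\pi(v)$ is constant on the sphere, and let $\ell(x,y)$ be the value of this expression at a fixed point of the sphere. Then $m\ge\lambda$.

For $\|x\|\le1$, the hypothesis applied to $\frac12(\lambda(x)|\cdot|^4-x)$ gives $m(x)\le\lambda(x)+2\varepsilon$. Theorem 4.1(a) applies. □

For exact descriptions, no uniform bound on solutions or constants needs to be assumed.

**Theorem 4.2.** *Let $n\ge14$. Let (3) be a program of order $N\le\infty$ such that $m(x)=\lambda(x)$ and $M(x)\ne\emptyset$ whenever $\|x\|\le1$. Then, for all $v$ in a dense $G_\delta$ subset of the unit sphere,*

$$\partial m(x_v)=\{e_v\}\qquad\text{and}\qquad\Lambda(x_v,y)=\emptyset\quad\forall y\in M(x_v).$$

*For these $v$ and $y$, the intersection formula fails at $(x_v,y,m(x_v))$.*

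*Proof.* Lemma 4.2 gives $\partial m(x_v)=\{e_v\}$ for every $v$. For $i\in\mathbb N$, let $S_i$ be the set of unit vectors $v$ for which some $Z\succeq0$ with $\|Z\|\le i$ satisfies

$$\ell(x,y)-x(v)=\langle Z,y\rangle\qquad\forall(x,y)\in G. \tag{17}$$

This is relation (15) for $(x_v,e_v)$. The set $S_i$ is closed, by weak compactness of balls in $\mathbb S^N$. In view of Lemma 4.1(i),(ii) and Baire's theorem, it suffices to show that every $S_i$ has empty interior.

Suppose not. After a rotation of $\mathbb R^n$, we may assume that $v(t,z)\in S_i$ whenever $|t|,|z|<r_0$, for some $r_0\in(0,1)$.

Let $V_k$ be the set of $(s,\Gamma)\in V$ for which $M(x_{s,\Gamma})$ has an element of norm at most $k$. Since

$$M(x_{s,\Gamma})=\{y\succeq0:(x_{s,\Gamma},y)\in G,\ \ell(x_{s,\Gamma},y)=0\},$$

weak compactness shows that $V_k$ is closed. These sets cover $V$. By Baire's theorem, one of them contains a ball about a point $(s_0,\Gamma_0)$ with $|s_0|<r_0$.

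By (16) and (17), there are bounded positive semidefinite maps $A_0$, defined near $(s_0,0)$, and $B_0$, defined near $(s_0,\Gamma_0)$, such that

$$\langle A_0(t,z),B_0(s,\Gamma)\rangle=Q(t-s-\Gamma z).$$

For a fixed small $r>0$, define on $U$ and $V$

$$A(t,z)=r^{-8}A_0(s_0+r\Gamma_0z+r^2t,\ rz),\qquad B(s,\Gamma)=B_0(s_0+r^2s,\ \Gamma_0+r\Gamma).$$

These maps are bounded, and

$$\langle A(t,z),B(s,\Gamma)\rangle=r^{-8}Q\big(r^2(t-s-\Gamma z)\big)=Q(t-s-\Gamma z).$$

So (14) holds for every $\eta>0$, contrary to Proposition 3.2. □

## 5 Comparisons with some known results

The closest earlier result is the following case of Scheiderer's counterexamples to the Helton–Nie conjecture.

**Theorem 5.1** (see [17, Corollary 4.25]). *For $n\ge4$, the cone of nonnegative quartic forms on $\mathbb R^n$ is not a linear image of the solution set of a finite linear matrix inequality.*

For $n\ge14$ this also follows from Theorem 4.1(a), since $\lambda(x)=\min\{r:r|\cdot|^4-x\ge0\}$. Our proof takes from [17] the idea of placing a form that is not a sum of squares at a moving zero and examining its lowest Taylor term.

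In [17], and in the related proof of Fawzi [10], the regularity needed for this comes from algebraic or semialgebraic structure. Those arguments concern exact representations of a fixed finite order. Here averaging regularizes one factor, uniformly in the order. Lemma 3.1 does without derivatives of the other factor, and Lemma 2.2 produces the polynomial rate.

The passage from programs to factorizations is due to Yannakakis [19] for linear programs, and to Gouveia, Parrilo and Thomas [13] for general cones. Lee, Raghavendra and Steurer [15] proved superpolynomial lower bounds for semidefinite descriptions of cut and related polytopes. Fawzi [9] proved such bounds for polyhedral approximations of the semidefinite cone. Those bounds grow with the dimension, whereas in Theorem 4.1 the function is fixed and only the accuracy varies.

A related obstruction for scalar nonnegative factorizations appears in [7], where it is shown that four-dimensional quantum communication has no exact simulation with finitely many classical bits. The kernel in that work does have a finite semidefinite factorization.

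The next result shows that the absence of an exact description does not by itself imply a polynomial lower bound.

**Theorem 5.2** (see [2]). *For $0<\varepsilon\le1$, the second-order cone in $\mathbb R^{k+1}$ can be approximated to relative accuracy $\varepsilon$ by a projection of a polyhedral cone with $O(k\log(2/\varepsilon))$ variables and inequalities.*

Similarly efficient semidefinite approximations exist for the matrix logarithm [11]. For $\lambda$, the sum-of-squares hierarchy has error $O(r^{-2})$ at level $r$ when $n$ is fixed [8], so an order polynomial in $1/\varepsilon$ suffices. The following example gives a direct upper bound. It also shows that the hypotheses of Theorem 4.2 can be met.

**Example 5.1.** Let $(v_i)$ be a finite or infinite sequence of unit vectors. Put

$$G=\big\{\big(x,\operatorname{diag}(2^{-i}(r-x(v_i)))_i\big):x\in X,\ r\in\mathbb R\big\},\qquad\ell(x,y)=x(v_1)+2y_{11}.$$

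Then $m(x)=\sup_ix(v_i)$, and the minimum is always attained. If $(v_i)$ is dense in the sphere, then $m=\lambda$.

If $(v_i)$ is a geodesic $\sqrt{\varepsilon/8}$-net, Bernstein's inequality for the second derivative, applied at a maximizer of $x$, gives $0\le\lambda(x)-m(x)\le\varepsilon\|x\|$. For fixed $n\ge14$ and small $\varepsilon$, the least order needed for accuracy $\varepsilon$ therefore lies between $\varepsilon^{-\theta}$ and $O(\varepsilon^{-(n-1)/2})$.

**Remark 5.1.** Theorem 4.2 rules out formula (2) itself. So, for the programs in that theorem, no condition implying (2) can hold at all parameters. This includes the interiority and compactly epi-Lipschitzian conditions compared in [1, Section 5].

**Remark 5.2.** We do not know whether Theorems 4.1 and 4.2 hold for $4\le n\le13$, or whether the best exponent in Theorem 4.1(a) tends to infinity with $n$.

## 6 Conclusions

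For quartic forms in a fixed number $n\ge14$ of variables, the least order of a semidefinite program approximating the maximum on the sphere lies between two powers of $1/\varepsilon$. Increasing the order cannot keep the intersection constant, the objective and the solutions all bounded. In exact Hilbert–Schmidt descriptions with attained minima, the subdifferential formula fails, however the program is chosen.
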